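\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tb}{\widetilde{\beta}_{j}}

\begin{document}

\title{A Short Proof of the Growth Law for Suprema of Band-Limited Spherical
Random Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an isotropic Gaussian field on the two-dimensional sphere whose
angular power spectrum is comparable to a power law. Marinucci and Vadlamani
showed that the supremum of its normalized wavelet component at frequency
$2^{j}$ lies asymptotically between $\sqrt{4\log 2^{j}}$ and a constant
multiple of this value, in expectation and almost surely. We give a short,
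elementary proof, which also shows that the constant can be taken equal to
one. The upper bound comes from a single Gaussian moment. The lower bound
comes from the variance of the $L^{2}$ norm of the excess of the field over a
level. No discretization and no pointwise estimate of correlations is needed.

\begin{itemize}
\item Keywords and Phrases: Spherical Random Fields, Suprema, Nikolskii
Inequality, Gaussian Poincar\'{e} Inequality

\item AMS Classification: 60G60; 60G15, 60G70, 42C10
\end{itemize}
\end{abstract}

\section{Introduction}

This note concerns the height of the largest peak of a Gaussian field on the
unit sphere $S^{2}$, when only a band of high frequencies is retained. Let
$\sigma$ be the uniform \emph{probability} measure on $S^{2}$, and write
$\Vert \cdot \Vert_{2}$ for the norm of $L^{2}(\sigma)$. Fix a basis
$\{e_{\ell m}:\ell \geq 0,\ |m|\leq \ell\}$ of real spherical harmonics,
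orthonormal in $L^{2}(\sigma)$. We need two textbook facts about it (see
\cite{steinweiss}, Ch.~IV). The $e_{\ell m}$ with $\ell \leq n$ span the
restrictions to $S^{2}$ of the polynomials of degree at most $n$, and
\begin{equation}
\sum_{m=-\ell}^{\ell}e_{\ell m}^{2}(x)=2\ell+1\qquad \text{for all }x\in
S^{2}.  \label{addition}
\end{equation}
A measurable, centred, isotropic Gaussian field has the spectral
representation
\[
T(x)=\sum_{\ell \geq 0}\sum_{m=-\ell}^{\ell}\sqrt{\frac{C_{\ell}}{4\pi}}\,
\xi_{\ell m}e_{\ell m}(x),
\]
where the $\xi_{\ell m}$ are independent standard Gaussian variables and
$\{C_{\ell}\}$ is the \emph{angular power spectrum} (see \cite{marpecbook}).
We assume that, for some $\alpha>2$ and $c_{1},c_{2}>0$,
\begin{equation}
c_{1}\ell^{-\alpha}\leq C_{\ell}\leq c_{2}\ell^{-\alpha}\qquad \text{for all
large }\ell.  \label{spectrum}
\end{equation}

By a \emph{window} we mean a bounded real function $b$ that vanishes outside
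$[\frac{1}{2},2]$ and is bounded away from zero on some interval of positive
length. Every nonzero $C^{\infty}$ function supported in $[\frac{1}{2},2]$ is
a window. With $\ell_{j}:=2^{j}$, the band-limited (or wavelet) components of
$T$, normalized to have unit variance, are
\[
\tb(x):=\sum_{\ell=\ell_{j}/2}^{2\ell_{j}}\sum_{m=-\ell}^{\ell}w_{j\ell}\,
\xi_{\ell m}e_{\ell m}(x),\qquad w_{j\ell}:=\frac{b(\ell/\ell_{j})
\sqrt{C_{\ell}}}{\sqrt{\sum_{n}(2n+1)b^{2}(n/\ell_{j})C_{n}}}.
\]
Throughout, $j$ is taken large enough. The sum in the denominator then has at
least a constant times $\ell_{j}$ terms of order $\ell_{j}^{1-\alpha}$, while
the square of the numerator is $O(\ell_{j}^{-\alpha})$. Hence, for a constant
$K$ independent of $j$,
\begin{equation}
\max_{\ell}w_{j\ell}^{2}\leq K\ell_{j}^{-2}.  \label{flat}
\end{equation}
By (\ref{addition}), each $\tb(x)$ has the law of a standard Gaussian variable
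$Z$, whose density we denote by $\phi$. Let us write
\[
M_{j}:=\sup_{x\in S^{2}}\tb(x),\qquad \tau_{j}:=\sqrt{4\log \ell_{j}},
\]
and note that $M_{j}\geq 0$, because $\int \tb\,d\sigma=0$.

For smooth windows, Marinucci and Vadlamani (\cite{MV}, Theorem 1) proved that
the lower and upper limits of $\E M_{j}/\tau_{j}$ lie in an interval
$[1,\gamma_{1}]$, and that those of $M_{j}/\tau_{j}$ lie almost surely in an
interval $[1,\gamma_{2}]$. Their upper bounds rest on Hilb's asymptotics,
Dudley's entropy integral and the Borell-TIS inequality. For the lower bounds
they sample the field on a net, invoke the correlation inequality for
needlets, and compare the sample with an independent one.

Such problems go back to Salem and Zygmund \cite{SZ}, who studied
trigonometric polynomials with random signs; the sharp constant in that case
is due to Hal\'{a}sz \cite{halasz}. For random waves on compact manifolds,
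Burq and Lebeau (\cite{BL}, Section 2.3) obtained the order of the expected
sup norm, with unspecified constants, from the concentration of $L^{q}$ norms
with $q$ logarithmic in the frequency. Entropy methods are applied to related
ensembles in \cite{CH} and \cite{FZ}. Lower bounds can also be derived from
Sudakov's minoration, as in \cite{LW}, or with sharp constants from Slepian's
lemma, as in \cite{LY}; both routes require many points whose pairwise
correlations are under control.

Our purpose is to give a direct proof of the following statement, which
contains Theorem 1 of \cite{MV} with $\gamma_{1}=\gamma_{2}=1$.

\begin{theorem}
\label{main}Assume (\ref{spectrum}), and let $b$ be a window. Then
\[
\lim_{j\rightarrow \infty}\frac{\E\left\{ \sup_{x\in S^{2}}\tb(x)\right\} }
{\sqrt{4\log \ell_{j}}}=1
\]
and
\[
\Prob\left( \lim_{j\rightarrow \infty}\frac{\sup_{x\in S^{2}}\tb(x)}
{\sqrt{4\log \ell_{j}}}=1\right) =1.
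\]
\end{theorem}

Section 2 proves the upper bounds. The argument is the classical comparison of
the sup norm with an $L^{q}$ norm, as in \cite{BL}, carried out by Nikolskii's
device of taking powers of a polynomial \cite{nikolskii}. We only choose $q$
so that nothing is lost in the constant.

Section 3 proves the lower bounds and contains the main simplification. The
idea of detecting a high value through the mean and variance of an integrated
cutoff of the field is that of \cite{halasz}. Our observation is that the
$L^{2}$ norm of the excess over a level is a Lipschitz function of the
$\xi_{\ell m}$, with constant $O(1/\ell_{j})$, by (\ref{flat}) and Parseval's
identity. The resulting variance bound already gives the sharp constant, so
that the decay of correlations never has to be studied.

\section{Moments and Upper Bounds}

In this Section we use that $\tb$ is a polynomial of degree at most
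$2\ell_{j}$ with standard Gaussian values.

\begin{proposition}
\label{upper}Under the assumptions of Theorem \ref{main},
\[
\limsup_{j}\frac{\E M_{j}}{\tau_{j}}\leq 1\qquad \text{and}\qquad
\Prob\left( \limsup_{j}\frac{M_{j}}{\tau_{j}}\leq 1\right) =1.
\]
\end{proposition}

\begin{proof}
Let $g$ be a polynomial of degree at most $n$. Expanding $g$ in spherical
harmonics, we get from the Cauchy-Schwarz inequality and (\ref{addition}) that
\[
g^{2}(x)\leq \Vert g\Vert_{2}^{2}\sum_{\ell=0}^{n}(2\ell+1)=(n+1)^{2}\int
g^{2}\,d\sigma,\qquad x\in S^{2}.
\]
Apply this to $g=(\tb)^{k}$, for an integer $k\geq 1$, and take expectations.
By Stirling's formula, there is an absolute constant $A$ such that
\[
\E M_{j}^{2k}\leq (2k\ell_{j}+1)^{2}\,\E Z^{2k}=(2k\ell_{j}+1)^{2}
\frac{(2k)!}{2^{k}k!}\leq Ak^{2}\ell_{j}^{2}\left( \frac{2k}{e}\right)^{k}.
\]
Now choose $k=k_{j}:=\lceil 2\log \ell_{j}\rceil$. Then $\ell_{j}^{2}\leq
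e^{k_{j}}$, so that
\[
\E\left( \frac{M_{j}}{\sqrt{2k_{j}}}\right)^{2k_{j}}\leq Ak_{j}^{2}.
\]
The inequalities of Jensen and Markov give, for every $\varepsilon>0$,
\[
\frac{\E M_{j}}{\sqrt{2k_{j}}}\leq (Ak_{j}^{2})^{1/(2k_{j})},\qquad
\Prob\left( \frac{M_{j}}{\sqrt{2k_{j}}}>1+\varepsilon \right) \leq
\frac{Ak_{j}^{2}}{(1+\varepsilon)^{2k_{j}}}.
\]
Since $j\leq k_{j}\leq 2j$, the first bound tends to one and the second is
summable in $j$. As $\sqrt{2k_{j}}/\tau_{j}\rightarrow 1$, both claims follow,
the second by the Borel-Cantelli Lemma.
\end{proof}

\section{Variance and Lower Bounds}

Here (\ref{flat}) takes the place of the bound on the degree. Together with
Proposition \ref{upper}, the next result proves Theorem \ref{main}.

\begin{proposition}
\label{lower}Under the assumptions of Theorem \ref{main}, almost surely
$M_{j}>\tau_{j}-3$ for all large $j$. Consequently,
\[
\Prob\left( \liminf_{j}\frac{M_{j}}{\tau_{j}}\geq 1\right) =1\qquad
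\text{and}\qquad \liminf_{j}\frac{\E M_{j}}{\tau_{j}}\geq 1.
\]
\end{proposition}

We use a weak form of the Gaussian Poincar\'{e} inequality, whose short proof
is recalled at the end of the Section: if $\xi$ is a standard Gaussian vector
in $\mathbb{R}^{N}$ and $F:\mathbb{R}^{N}\rightarrow \mathbb{R}$ is
$L$-Lipschitz for the Euclidean norm, then
\begin{equation}
\Var F(\xi)\leq 2L^{2}.  \label{poincare}
\end{equation}

\begin{proof}[Proof of Proposition \ref{lower}]
Fix $u\geq 0$, write $t_{+}:=\max(t,0)$, and consider
\[
F:=\Vert (\tb-u)_{+}\Vert_{2}
\]
as a function of the vector $\xi$ of the $\xi_{\ell m}$ that enter $\tb$. Let
$\tb^{\prime}$ be the field built from another vector $\xi^{\prime}$. The
triangle inequality, the bound $|s_{+}-t_{+}|\leq |s-t|$ and Parseval's
identity give
\[
|F(\xi)-F(\xi^{\prime})|\leq \Vert \tb-\tb^{\prime}\Vert_{2}\leq
\max_{\ell}|w_{j\ell}|\;|\xi-\xi^{\prime}|.
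\]
Thus $\Var F\leq 2K\ell_{j}^{-2}$, by (\ref{flat}) and (\ref{poincare}). On
the other hand, by Fubini's theorem,
\[
\E F^{2}=\E(Z-u)_{+}^{2}\geq \Prob(u+1\leq Z\leq u+2)\geq \phi(u+2).
\]
Now $M_{j}\leq u$ forces $F=0$, and $(\E F)^{2}\leq \Prob(F>0)\,\E F^{2}$ by
the Cauchy-Schwarz inequality. Therefore
\[
\Prob(M_{j}\leq u)\leq \Prob(F=0)\leq \frac{\Var F}{\E F^{2}}\leq
\frac{2K}{\ell_{j}^{2}\,\phi(u+2)}.
\]
Take $u=\tau_{j}-3$. Since $\ell_{j}^{2}=e^{\tau_{j}^{2}/2}$, we obtain
\[
\Prob(M_{j}\leq \tau_{j}-3)\leq 2K\sqrt{2\pi e}\;e^{-\tau_{j}},
\]
which is summable because $\tau_{j}=2\sqrt{j\log 2}$. The Borel-Cantelli Lemma
gives the almost sure claims. As $M_{j}\geq 0$, Fatou's Lemma then gives the
claim on expectations.
\end{proof}

\bigskip

For completeness we include the argument of Maurey and Pisier \cite{pisier}
for (\ref{poincare}). The optimal constant is $1$ (see \cite{BLM}, Theorem
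3.20), but we do not need it.

\medskip

\begin{proof}[Proof of (\ref{poincare})]
Mollification approximates $F$ uniformly by smooth $L$-Lipschitz functions, so
we may assume that $F$ is smooth. Let $\eta$ be an independent copy of $\xi$,
and put $\xi_{\theta}:=\xi \cos \theta+\eta \sin \theta$. For each $\theta$,
the derivative $\dot{\xi}_{\theta}$ is a standard Gaussian vector independent
of $\xi_{\theta}$, whence $\E\langle \nabla F(\xi_{\theta}),
\dot{\xi}_{\theta}\rangle^{2}=\E|\nabla F(\xi_{\theta})|^{2}\leq L^{2}$. By
the Cauchy-Schwarz inequality,
\[
2\Var F(\xi)=\E\left( F(\eta)-F(\xi)\right)^{2}=\E\left( \int_{0}^{\pi/2}
\langle \nabla F(\xi_{\theta}),\dot{\xi}_{\theta}\rangle \,d\theta \right)^{2}
\leq \frac{\pi^{2}}{4}L^{2},
\]
and $\pi^{2}/8<2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BLM} \textbf{Boucheron, S., Lugosi, G. and Massart, P. (2013)}
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence},
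Oxford University Press

\bibitem{BL} \textbf{Burq, N. and Lebeau, G. (2013)} Injections de Sobolev
Probabilistes et Applications, \emph{Ann. Sci. \'{E}c. Norm. Sup\'{e}r.}, 46,
917--962, arXiv:1111.7310

\bibitem{CH} \textbf{Canzani, Y. and Hanin, B. (2014)} High Frequency
Eigenfunction Immersions and Supremum Norms of Random Waves, arXiv:1406.2309

\bibitem{FZ} \textbf{Feng, R. and Zelditch, S. (2013)} Median and Mean of the
Supremum of $L^{2}$ Normalized Random Holomorphic Fields, arXiv:1303.4096

\bibitem{halasz} \textbf{Hal\'{a}sz, G. (1973)} On a Result of Salem and
Zygmund Concerning Random Polynomials, \emph{Studia Sci. Math. Hungar.}, 8,
369--377

\bibitem{LW} \textbf{Ling, Y. and Wang, H. (2025)} Average Nikolskii Factors
for Random Diffusion Polynomials on Closed Riemannian Manifolds,
arXiv:2507.06505

\bibitem{LY} \textbf{Lopes, M.E. and Yao, J. (2018)} A Sharp Lower-tail Bound
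for Gaussian Maxima with Application to Bootstrap Methods in High Dimensions,
arXiv:1809.08539

\bibitem{marpecbook} \textbf{Marinucci, D. and Peccati, G. (2011)}
\emph{Random Fields on the Sphere: Representation, Limit Theorems and
Cosmological Applications}, Cambridge University Press

\bibitem{MV} \textbf{Marinucci, D. and Vadlamani, S. (2014)} A Note on Global
Suprema of Band-Limited Spherical Random Functions, arXiv:1404.3081

\bibitem{nikolskii} \textbf{Nikolskii, S.M. (1951)} Inequalities for Entire
Functions of Finite Degree and their Application in the Theory of
Differentiable Functions of Several Variables, \emph{Trudy Mat. Inst.
Steklov.}, 38, 244--278

\bibitem{pisier} \textbf{Pisier, G. (1986)} Probabilistic Methods in the
Geometry of Banach Spaces, in \emph{Probability and Analysis}, Lecture Notes
in Mathematics 1206, Springer, 167--241

\bibitem{SZ} \textbf{Salem, R. and Zygmund, A. (1954)} Some Properties of
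Trigonometric Series whose Terms Have Random Signs, \emph{Acta Math.}, 91,
245--301

\bibitem{steinweiss} \textbf{Stein, E.M. and Weiss, G. (1971)}
\emph{Introduction to Fourier Analysis on Euclidean Spaces}, Princeton
University Press
\end{thebibliography}

\end{document}
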